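# Near-Optimal $k$-Means Quantization under Streaming Updates with Polylogarithmic I/O

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector database keeps a short code for each vector in main memory and leaves the vectors on disk. The standard codes come from $k$-means, where one insertion or deletion can change the codes of many points. Aden-Ali et al. formalized this setting and called a quantizer *dynamically consistent* if its answers always equal those of a fresh build. To achieve this with $L$-bit codes they gave up $k$-means. Their quantizer has no distortion guarantee, and its I/O bound per update is linear in the number $k=2^L$ of codewords.

We prove that on large databases neither concession is necessary. We give a dynamically consistent quantizer whose distortion is within $1+\epsilon$ of optimal $k$-means and which uses $L+\epsilon$ bits per point. Every update takes $O(1)$ rounds of I/O and transfers logarithmically many vectors and polylogarithmically many further bits, regardless of $k$. For fixed $\epsilon$, the additional memory and the update time are polynomial in $k$, the dimension and the precision. In contrast, a quantizer with the same rate and accuracy that keeps a conventional codebook of $k$ centers must read $\Omega(N/k)$ bits in some update, where $N$ is the capacity of the database.

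## 1 Introduction

Large nearest neighbor search systems answer queries from a quantized copy of the data. In Product Quantization (PQ) [12], the coordinates are split into subspaces, and in each subspace a vector is replaced by the nearest of $k=2^L$ centers computed by $k$-means. When the data drifts, the centers become stale. Refreshing them means re-encoding points whose full representations are on a remote disk.

Aden-Ali, Ferhatosmanoglu, Greaves-Tunnell, Mishra and Wagner [1] introduced a memory-disk model for this problem, called DySk, together with the requirement of dynamic consistency. They argue that $k$-means is unsuitable: one update may reassign many points, and a reassigned point must be fetched from disk. Their quantizer CoDEQ therefore uses the leaves of a median-split kd-tree as its clusters.

This choice has two costs. First, an update may touch every node of the tree, so the I/O bound is exponential in the code length $L$. Second, the leaves have nearly equal sizes, so a single distant point can make the distortion arbitrarily worse than that of $k$-means. The question behind [1] thus remains: *can a quantizer match an optimal $k$-means rebuild after every update while barely touching the disk?*

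### 1.1 Our Contributions

We show that it can (Theorem 3.1). The table compares the bounds for capacity $N$ and dimension $d$, with $O(\log N)$-bit coordinates and fixed $\epsilon$.

| Method | Distortion / optimum | Main memory (bits) | I/O per update (bits) |
|---|---|---|---|
| Optimal rebuild | $1$ | $NL+\tilde O(kd)$ | $\tilde O(Nd)$ |
| CoDEQ [1] | unbounded | $NL+\tilde O(kd+d^2)$ | $\tilde O(kd)$ |
| Chunking (Section 1.2) | $1+\epsilon$ | $N(L+\epsilon)+\tilde O(kd)$ | $\tilde O(kd^2)$ |
| **This paper** | $1+\epsilon$ | $N(L+\epsilon)+\mathrm{poly}(k,d)$ | $\tilde O(d)$ |

All four methods are dynamically consistent and use $O(1)$ rounds. Up to polylogarithmic factors, our I/O is the cost of writing the inserted vector. The bound holds for each update, without amortization.

Our quantizer encodes short blocks of points jointly and uses more than $k$ distinct codewords in total. Theorem 3.2 shows that more than $k$ codewords are necessary, even without consistency. This confirms the intuition of [1] for conventional codebooks.

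The result concerns what the model permits, and we do not claim that it is practical. The degree of the additive memory term is $\tilde O(\epsilon^{-3})$, so the theorem is informative when $k$ and $d$ are at most a small power of $N$. We do not know whether the degree can be made independent of $\epsilon$.

**Our techniques.** We allow many points to be reassigned, and we identify them in advance.

We first summarize the data by a histogram that fits in memory. On it we solve a $k$-means relaxation with an entropy term in its outlier budget. Over any $t$ updates, the assignment probabilities move by $\tilde O(t)$ in total *squared Hellinger distance*, even if the optimal cost changes abruptly. We round the probabilities by comparing them with fixed random thresholds.

This stability is too weak to keep reassignments rare, since it permits about $\sqrt N$ of them in one update. It does imply that probabilities of total mass only $\tilde O(t)$ change by a noticeable *factor* in $t$ updates. Almost every reassigned point has therefore been near a threshold for a long time. A schedule with one job per time scale loads these points early and keeps them in $O(\epsilon N)$ bits of memory. The loaded set depends on the history, but the answers do not, which is exactly what dynamic consistency allows.

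### 1.2 Prior Methods

The closest work is [1]. Besides CoDEQ, it gives a dynamic nearest neighbor sketch whose code length grows with $\log N$ and which does not compete with $k$-means at a prescribed rate. The PQ heuristics surveyed there freeze the codebook, freeze the assignments, or recluster the largest clusters. None is dynamically consistent.

There is also an elementary baseline, which we call chunking. Split the IDs into chunks of $\tilde O(kd/\epsilon)$ points, give each chunk its own optimal codebook, and rebuild one chunk per update. This is accurate and consistent, but it reads more than $k$ vectors per update. The main difficulty is thus to remove the dependence on $k$. Section 5 discusses further work and the origins of our tools.

## 2 Definitions and Computational Model

A dataset $X$ assigns vectors $x_i\in\{0,\dots,2^b-1\}^d$ to some of the IDs $i\in[N]$. An update inserts a vector at an unused ID or deletes the vector at a used ID. Given a used ID $i$, a quantizer returns a *proxy* $\hat x_i\in\mathbb R^d$, and nearest neighbor search runs on the proxies. The *distortion* is $\sum_i\|x_i-\hat x_i\|^2$. We compare it with
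$$\mathrm{OPT}_k(X)=\min_{c_1,\dots,c_k\in\mathbb R^d}\sum_i\min_j\|x_i-c_j\|^2 .$$

### 2.1 Dynamic Consistency

**Definition 2.1** ([1]). A quantizer is *dynamically consistent* if, for every random seed, its proxies after any sequence of updates equal the proxies obtained by building it on the current dataset.

### 2.2 The DySk Model

Queries use main memory only. Updates may also use a disk, which is a table from addresses to data. One read or write I/O accesses a list of addresses specified at once. The costs are the memory size, the number of consecutive I/Os, and the amount of data transferred. We measure memory against the capacity $N$, and our upper bound includes the random seed. Update sequences are fixed independently of the seed.

## 3 Provably Near-Optimal Quantization with Dynamic Updates

**Theorem 3.1.** *Let $\epsilon,p\in(0,1/4)$ and $k=2^L\ge\log N$. For some $W=(kdb/p)^{\tilde O(\epsilon^{-3})}$, there is a dynamically consistent quantizer with these guarantees.*

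- **Distortion:** *For every dataset $X$ with more than $k$ distinct vectors, at most $(1+\epsilon)\mathrm{OPT}_k(X)$ with probability at least $1-p$.*
- **Main memory space:** *$N(L+\epsilon)+W$ bits.*
- **I/Os per update:** *$O(1)$ reads and one write, transferring $O(b+\log N)$ vectors and $(b+\log N)^{O(1)}$ further bits. These constants are absolute.*
- **Update and query time:** *$W$ per update, and $\log^{O(1)}N$ to return a pointer to a proxy.*

*With probability $1-N^{-\omega(1)}$, the last three bounds hold at every step of any fixed sequence of $N^{O(1)}$ updates.*

Running one copy per subspace in parallel gives a dynamically consistent quantizer within $1+\epsilon$ of the optimal product quantizer for those subspaces. The leading term $NL$ is necessary: on data with $k$ well-separated clusters, accurate proxies reveal the cluster of every point.

**Theorem 3.2.** *There is a constant $\epsilon_0>0$ such that the following holds for all large $k=2^L$ and $N\ge k^2$, with $d=1$ and $b=O(\log N)$. Suppose that at each step, with probability at least $5/6$, a quantizer uses at most $N(L+\epsilon_0)$ bits of memory, has at most $k$ distinct proxies, and has distortion at most $(1+\epsilon_0)\mathrm{OPT}_k$. Then on some dataset, some sequence of at most $k/3$ insertions makes it read more than $N/10$ bits with probability at least $1/3$.*

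Section 4 gives the construction for Theorem 3.1, and Appendices A–D prove its lemmas. Appendix E proves Theorem 3.2.

## 4 The Method

We prove Theorem 3.1 with $O(\epsilon)$ in place of $\epsilon$, taking $1/\epsilon\ge16$ to be an integer. Call a quantity *small* if it is at most $(kdb/p)^{\tilde O(\epsilon^{-3})}$. If $N$ is small, the whole dataset fits in $W$ bits. We may therefore assume that $N$ exceeds any of the small quantities below. Set
$$s=\lceil\epsilon^{-1}\log(1/\epsilon)\rceil,\qquad m=\Theta\!\left(\epsilon^{-2}\log\tfrac{k}{\epsilon p}\right),\qquad \delta=\frac1N\left\lfloor\frac{\epsilon N}{\log^2N}\right\rfloor,\qquad \eta=\frac{\epsilon\delta}{\ln N}.$$
In particular, $1/\epsilon,s,m\le\log N\le k$ and $d,b\le N$.

### 4.1 Summarizing the Data by Cells

Let $\Pi$ be a random $m\times d$ matrix with independent entries $\pm m^{-1/2}$. All projected vectors lie in a fixed cube of diameter $d2^{b+1}$. Consider its $2^m$-ary quadtree, and write $\bar v$ for the center of a node $v$. Truncate the tree at the first depth $D$ where the diameter of a node, written as $\epsilon\rho_0$, satisfies $N\rho_0^2\le\epsilon$. Then $D=O(b+\log N)$. Put
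$$B=\left\lceil\frac{\epsilon N}{2kD(9/\epsilon)^m(db+\log N)}\right\rceil,\qquad N_0=2BkD(9/\epsilon)^m .$$

All points enter at the root. A node of depth less than $D$ *keeps* the $B$ points of smallest ID that reach it, or all of them if there are fewer. It passes every other point to the child containing its projection. Nodes of depth $D$ keep every point that reaches them.

The first $N_0$ points in the order (depth, ID) are *pinned*, meaning that they are stored exactly in memory. The unpinned points kept by a node $\sigma$ form a *cell*, also denoted $\sigma$. It has size $n_\sigma$ and mean $\mu_\sigma\in\mathbb R^d$. The *symbol* of an ID is its cell, or $\varnothing$ if the ID is pinned or unused.

**Lemma 4.1.** *For every $\Pi$:*

1. *At most $(kdb)^{O(1)}\epsilon^{-O(m)}$ nodes keep a point.*
2. *$\sum_\sigma n_\sigma\,\mathrm{diam}(\sigma)^2\le\epsilon^2(\mathrm{OPT}_k(\Pi X)+\epsilon)$.*
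3. *An update changes $O(D)$ symbols. We can list these changes and maintain the pinned vectors and all $n_\sigma,\mu_\sigma$ within the I/O bounds of Theorem 3.1. This uses $O(\epsilon N)$ bits of memory plus a small term.*

### 4.2 A Stable Fractional Clustering

Say that a cell $\sigma$ *supports* a node $y$ if $\|\bar\sigma-\bar y\|\le4\,\mathrm{diam}(y)/\epsilon$. We give each nonempty cell a distribution $P_\sigma$ over the nodes and an outlier letter $\bot$. With $y$ ranging over nodes and $H$ denoting entropy in nats, we minimize
$$C(P)=\sum_\sigma n_\sigma\sum_yP_\sigma(y)\left(\|\bar\sigma-\bar y\|^2+\rho_0^2\right)$$
subject to
$$\sum_y\max_\sigma P_\sigma(y)\le k,\tag{1}$$
$$\sum_{\sigma\text{ not supporting }y}n_\sigma P_\sigma(y)\ \le\sum_{\sigma\text{ supporting }y}n_\sigma P_\sigma(y)\quad\text{for every }y,\tag{2}$$
$$\Psi(P):=\sum_\sigma n_\sigma\big(P_\sigma(\bot)-\eta H(P_\sigma)\big)\le\delta N.\tag{3}$$

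This program is convex, and Appendix B shows that it is feasible. By (2), only nodes supported by a nonempty cell receive mass. By a volume argument, each cell supports $\epsilon^{-O(m)}$ nodes per depth. Hence the cells, the usable nodes, $\bot$ and $\varnothing$ together number at most some $M=(kdb)^{O(1)}\epsilon^{-O(m)}$, and $M^s$ is small. Since $H(P_\sigma)\le\ln N$, constraint (3) gives
$$\sum_\sigma n_\sigma P_\sigma(\bot)\le(1+\epsilon)\delta N.\tag{4}$$

If $\sum_\sigma n_\sigma\le\delta N$, sending everything to $\bot$ is optimal. Otherwise the minimum is at least $\rho_0^2/N^{O(1)}$, because $\delta N$ is an integer. The ellipsoid method therefore finds, deterministically and in small time, a feasible solution within a factor $1+1/N$ of the minimum. From now on $P$ denotes this solution. It depends only on the histogram $n=(n_\sigma)$.

Write $h^2(\alpha,\beta)=\|\sqrt\alpha-\sqrt\beta\|_2^2$ for the squared Hellinger distance.

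**Lemma 4.2 (stability).** *The solutions $P,P'$ for any two histograms $n,n'$ satisfy*
$$\sum_\sigma\min(n_\sigma,n'_\sigma)\,h^2(P_\sigma,P'_\sigma)=O\big(\|n-n'\|_1/\eta\big).$$

The codeword $\mu_y\in\mathbb R^d$ of a node $y$ is the average of the cell means $\mu_\sigma$ with weights $n_\sigma P_\sigma(y)$. The *fractional distortion* is $F=\sum_\sigma F_\sigma$, where
$$F_\sigma=\sum_{i\in\sigma}\Big(P_\sigma(\bot)\|x_i-\mu_\sigma\|^2+\sum_yP_\sigma(y)\|x_i-\mu_y\|^2\Big).$$

**Lemma 4.3.** *If $X$ has more than $k$ distinct vectors, then $F\le(1+O(\epsilon))\mathrm{OPT}_k(X)$ with probability at least $1-p/2$ over $\Pi$.*

### 4.3 The Basic Quantizer

Split the IDs into *blocks* of $s$ consecutive IDs, padding the last block with unused IDs. The *type* $\tau$ of a block is its sequence of symbols, and $n_\tau$ is the number of blocks of type $\tau$. Let $P_\varnothing$ be the point mass on $\varnothing$. Each type that occurs has a product distribution $P_\tau(z)=\prod_{r=1}^sP_{\tau_r}(z_r)$ on *words* $z$ of length $s$. At most $Z=M^s$ types and $Z$ words are in use. By (1),
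$$\sum_z\max_\tau P_\tau(z)\le K:=(k+2)^s\le e^2k^s.\tag{5}$$

Let $J=\lceil(2/\epsilon)\ln(1/\delta)\rceil$. Let $R\ge JZ/\delta$ and $G\ge R^4/p$ be the least such powers of two, and let $n_0=G^2$. All of these are small. Besides $\Pi$, the seed contains two independent hash functions of small description:

- a $2\lceil\log^2N\rceil$-wise independent map from blocks to *groups* $g\in[G]$;
- a $GJZ$-wise independent table $u(g,j,z)$ of uniform values in $\{1/R,2/R,\dots,1\}$, indexed by groups $g$, trials $j\in[J]$ and all possible words $z$.

The *bucket* $(g,\tau)$ consists of the blocks of group $g$ and type $\tau$. A pair $(j,z)$ *fires* for this bucket if
$$u(g,j,z)\le\epsilon P_\tau(z).$$
The *label* of the bucket is the lexicographically first pair that fires, if there is one.

**Proxies.** A pinned point is its own proxy. For a point $i$ in cell $\sigma$, let $y$ be the letter at the position of $i$ in the word of its bucket's label. If there is no label, or $y=\bot$, or $n_\sigma<n_0$, set $\hat x_i=\mu_\sigma$. Otherwise set $\hat x_i=\mu_y$. These proxies depend only on the dataset and the seed.

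**Lemma 4.4.** *For every $\Pi$, the distortion is at most $(1+5\epsilon)F$ with probability at least $1-p/2$.*

### 4.4 Dynamic Updates

Main memory can recompute the label of every bucket. It cannot afford to record which blocks belong to which bucket. Each block is therefore in one of two states.

- A *cached* block has its index and a pointer to its bucket in memory, at a cost of $O(\log N)$ bits. Its proxies are available however its label changes.
- A *parked* block has only its label in memory. Its index is in an array on disk, the *stack* of its bucket.

Memory holds the stack heights. The disk holds the type and stack position of every block. To *load* a block is to pop it from its stack and cache it. Loading reads no vectors.

A bucket is *exceptional* if $n_\tau<n_0$, or it has no label, or the word of its label contains $\bot$. We maintain the following invariant.

> **(I)** Every parked block stores its current label, and its bucket is not exceptional.

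Let $\ell^*$ be the largest integer with $2^{\ell^*}D\le\delta N$. For $0\le\ell\le\ell^*$, put
$$\omega=\frac{\delta}{J(\ell^*+1)},\qquad\gamma_\ell=(1+\omega)^{\ell+1}\le1+\frac{2\delta}J,\qquad V=\Theta\!\left(\frac{JD}{\omega^2\eta}\right)=D\log^{O(1)}N .$$
A bucket $(g,\tau)$ is *$\ell$-critical* if $n_\tau\le\gamma_\ell n_0$, or if some $u(g,j,z)$ is within a factor $\gamma_\ell$ of $\epsilon P_\tau(z)$. Let $S_\ell(t)$ be the set of $\ell$-critical buckets for the dataset after update $t$. We store this set through its complement, which is small.

For every $\ell$ and every multiple $a$ of $2^\ell$ there is a *job* $(\ell,a)$. It is *active* during updates $a\le t<a+2^\ell$. It *protects* the buckets in $S_\ell(a)$ during updates $a\le t<a+2^{\ell+1}$. Exceptional buckets are always protected.

The build, at time $0$, caches the blocks of all exceptional or $\ell^*$-critical buckets and parks the rest. We take the dataset at negative times to be the initial one, so jobs with $a\le0$ have nothing left to load. An update proceeds as follows.

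1. Update the cells. Recompute $P$, the codewords and the bucket labels. Cache every block whose type changed.
2. Load all parked blocks of every bucket whose label changed.
3. Each active job $(\ell,a)$ loads $V$ parked blocks from $S_\ell(a)$, or all of them if fewer remain. In its last active update, it loads all that remain.
4. Park as many cached blocks of unprotected buckets as were cached in steps 1–3, or all of them if there are fewer.

**Storing labels.** For each pair $(g,j)$, memory has a table of $K$ slots. A word $z$ occupies a fixed slot for as long as $(j,z)$ is the label of a nonempty bucket of group $g$. A parked block stores its slot number in $\lceil\log K\rceil$ bits and its trial $j$ in $O(\log(j+1))$ bits. A block whose label has no slot stays cached.

**Lemma 4.5.** *Fix $\Pi$ and a sequence of $N^{O(1)}$ updates. With probability $1-N^{-\omega(1)}$, every update caches and parks $O(V\log N)$ blocks, the cache always holds $O(\delta N\log N)$ blocks, and the stored labels always take $NL+O(\epsilon N)$ bits.*

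### 4.5 Putting Everything Together

*Proof of Theorem 3.1.* Invariant (I) holds for every seed. Step 2 handles changed labels. A bucket whose $n_\tau$ falls below $n_0$ in update $t$ is $0$-critical, so job $(0,t)$ empties its stack in the same update. Step 4 never parks a block of an exceptional bucket.

By (I), every cell occurring in a parked block has $n_\sigma\ge n_\tau\ge n_0$. Its unpinned proxies can thus be read off its label. Queries therefore return exactly the proxies of Section 4.3, which proves dynamic consistency. Lemmas 4.3 and 4.4 give the distortion bound.

By Lemmas 4.1 and 4.5, the pinned points, the cache and the labels take $NL+O(\epsilon N)$ bits plus a small term. Everything else in memory is small. We keep the variable-length trial numbers in one linked list of $O(\log N)$-bit cells per $\log N$ consecutive blocks, which adds $O(N/s)=O(\epsilon N)$ bits. With search trees for the pinned points and the cache, a query takes polylogarithmic time and an update takes small time.

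Beyond the I/Os of Lemma 4.1, an update needs two reads. The first fetches the types and stack positions of the $O(D)$ changed blocks. A changed block leaves its stack by swapping with the top entry. The number of entries needed from the top of each stack in steps 1–3 is then known, and the second read fetches them. All writes are deferred to one final I/O. By Lemma 4.5, these I/Os transfer $(b+\log N)^{O(1)}$ bits. ∎

## 5 Extended Related Work

**Dynamic clustering.** Most low-recourse algorithms count changes to the set of centers [3, 7], which does not bound the number of reassigned points. Label-consistent clustering [4, 9] gives constant-factor approximations for one transition under a reassignment budget. Groupings in which points rarely move also appear in private dynamic clustering [22]. Yoshida and Ito [21] bound the change of a clustering under a random deletion. Recent work on streaming vector search gives recall or error bounds [16, 20] that are not relative to the optimal codebook for the current data.

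**Origins of the tools.** The cells are a variant of the quadtree coresets of Frahling and Sohler [8]. Keeping boundary points in memory, backed by constant-round priority queues, is an idea of [1]. Our program extends the standard clustering relaxation with outliers [5]. Regularizing a relaxation to make it stable is standard for Lipschitz algorithms [14].

The rounding is correlated sampling [11, 13], used for compression as in [10]. Short random block codes appear in update-efficient compression [18]. Dyadic schedules that exploit slow $\ell_2$ movement come from robust interior point methods [6, 15], and spreading jobs over time is classical [19]. The dimension reduction rests on [17].

## Appendix A: Cells

In Appendices A–C, $c_1,\dots,c_k$ are optimal centers for $\Pi X$, chosen inside the root cube. We write $r_i$ and $r_\sigma$ for the distances from $\Pi x_i$ and $\bar\sigma$ to the nearest of them.

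*Proof of Lemma 4.1.* **Part 1.** A non-root node that keeps a point has a parent that keeps $B$ points. There are thus at most $1+2^mN/B$ nodes that keep a point.

**Part 2.** Call a point *bad* if it is kept by a node $v$ of depth less than $D$ that lies within distance $\mathrm{diam}(v)/\epsilon$ of some $c_j$. Call it *good* otherwise. Such a node, with side length $a$, is contained in the ball of radius $2a\sqrt m/\epsilon$ around $c_j$. That ball has volume at most $(9a/\epsilon)^m$. Hence there are at most $BkD(9/\epsilon)^m=N_0/2$ bad points.

The node of a good point $i$ has squared diameter at most $\epsilon^2(r_i^2+\rho_0^2)$. If any point is unpinned, then at least $N_0/2$ pinned points are good. Each unpinned bad point can then be charged to a distinct pinned good point, whose node is at least as large. The sum in part 2 is therefore at most $\epsilon^2\sum_i(r_i^2+\rho_0^2)$.

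**Part 3.** We store a set of $O(\log N)$-bit keys on disk as a binary trie. Each trie vertex records the $\Theta(D)$ smallest and largest keys below it. For a batch of $O(D)$ changes, one read fetches their paths and the siblings of those paths. This suffices to recompute all affected records, including the extreme keys at the root.

We keep one such set for the IDs of each node, and one for the keys (depth, ID) of all unpinned points. For each nonempty node, memory holds its count and its kept points of smallest and largest ID, with their vectors.

An inserted point is carried down from the root until a node has room or depth $D$ is reached. At a full node, the carried point is compared with the kept point of largest ID, and the one with the larger ID continues.

For a deletion, we read the vector and locate its node. The vacancy is filled by the smallest ID kept by any child, and the process repeats in that child.

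Both chains are computed in memory and move at most $D+1$ points. Each changed key alters the pinned set by $O(1)$ points, so $O(D)$ symbols change. A constant number of trie batches finds the newly pinned IDs and the new extreme IDs of the affected nodes. One more read fetches their $O(D)$ vectors. Every vector whose symbol changed is now in memory, so the cell sizes and sums can be updated. Finally, the pinned points take $O(N_0(db+\log N))$ bits, which is $O(\epsilon N)$ plus a small term. ∎

## Appendix B: The Fractional Clustering

**Lemma B.1.** *The program is feasible, and*
$$C(P)+\sum_\sigma n_\sigma P_\sigma(\bot)r_\sigma^2\le(1+O(\epsilon))\sum_\sigma n_\sigma r_\sigma^2+O(\epsilon).$$

*Proof.* Take any $\beta_\sigma\in[0,1]$ with $\sum_\sigma n_\sigma\beta_\sigma\le\delta N$. Send a $\beta_\sigma$ fraction of cell $\sigma$ to $\bot$, and the rest to the center nearest $\bar\sigma$.

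Suppose $c_j$ receives mass $w_j>0$. Let $\rho_j^2$ be the larger of $\rho_0^2$ and the mean of $r_\sigma^2$ over that mass. Replace $c_j$ by the node $y_j\ni c_j$ with $\epsilon\rho_j/2<\mathrm{diam}(y_j)\le\epsilon\rho_j$. By Markov's inequality, at least half of the mass has $r_\sigma\le\sqrt2\rho_j$. These cells support $y_j$, because
$$\|\bar\sigma-\bar y_j\|\le(2\sqrt2/\epsilon+1)\,\mathrm{diam}(y_j).$$
Thus (2) holds, and (1) and (3) are immediate. Taking $\beta=0$ proves feasibility.

By Minkowski's inequality, this solution costs at most
$$\sum_jw_j\big((1+\epsilon)^2\rho_j^2+\rho_0^2\big)\le(1+\epsilon)^2\sum_\sigma n_\sigma(1-\beta_\sigma)r_\sigma^2+O(\epsilon).$$
By (4), we may take $\beta_\sigma=(1-\epsilon)P_\sigma(\bot)$. The claim follows because $P$ is within a factor $1+1/N$ of the minimum. ∎

*Proof of Lemma 4.2.* Let $t=\|n-n'\|_1$. If $t=0$ then $P=P'$, so assume $t\ge1$. By symmetry, assume $C(P')\le C(P)$, each evaluated in its own program. If $C(P)=0$, both solutions send everything to $\bot$ and we are done. So assume $C(P)>0$.

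**Transferring $P'$ to $n$.** Write $A_{\sigma y}=n_\sigma P_\sigma(y)$, including $y=\bot$, and define $A'$ likewise. Modify $A'$ in three steps.

1. Scale each nonzero row $\sigma$ by $\min(1,n_\sigma/n'_\sigma)$. This removes mass at most $t$.
2. Wherever (2) now fails, reduce the non-supporting mass until equality holds. This removes at most the supporting mass lost in step 1, hence at most $t$.
3. Add mass to $\bot$ until each row $\sigma$ sums to $n_\sigma$. This adds at most $2t$.

Call the result $\tilde A$, and let $\tilde P$ be its row-normalization. Then $\|\tilde A-A'\|_1\le4t$. On nodes, neither the masses nor the probabilities have increased. So $\tilde P$ satisfies (1) and (2) for $n$, and $C(\tilde P)\le C(P')\le C(P)$.

As a function of a mass matrix $A$, the entropy term is $\sum A_{\sigma y}\ln(\|A_\sigma\|_1/A_{\sigma y})$. Its partial derivatives lie in $[0,\ln(N/A_{\sigma y})]$. Adding mass cannot decrease it, and removing mass $a$ from one entry decreases it by at most $a\ln(eN/a)$. We removed at most $2t$ from at most $M^2\le N$ entries, so by concavity the total decrease is $O(t\log N)$. As $\eta\ln N\le1$, we get $\Psi(\tilde P)\le\delta N+O(t)$.

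**The midpoint.** For $\alpha,\beta\ge0$, not both zero,
$$\frac{\alpha\ln\alpha+\beta\ln\beta}2-\frac{\alpha+\beta}2\ln\frac{\alpha+\beta}2\ \ge\ \frac{(\alpha-\beta)^2}{4(\alpha+\beta)}\ \ge\ \frac{(\sqrt\alpha-\sqrt\beta)^2}4 .$$
Hence $\bar P=(P+\tilde P)/2$ satisfies (1), (2), $C(\bar P)\le C(P)$, and
$$\Psi(\bar P)\le\delta N+O(t)-\tfrac\eta4\big\|\sqrt A-\sqrt{\tilde A}\big\|_2^2 .$$

Suppose $\Psi(\bar P)\le\delta N-1$. Mix $\bar P$ with the all-$\bot$ assignment, giving the latter weight $1/N$. The all-$\bot$ assignment has $\Psi\le N$, so the mixture is feasible by convexity. Its cost is at most $(1-1/N)C(P)$, which is at most $1-1/N^2$ times the minimum. This is impossible, since the minimum is positive.

Therefore $\|\sqrt A-\sqrt{\tilde A}\|_2^2=O(t/\eta)$. Also $\|\sqrt{\tilde A}-\sqrt{A'}\|_2^2\le\|\tilde A-A'\|_1\le4t$, so $\|\sqrt A-\sqrt{A'}\|_2^2=O(t/\eta)$. The lemma now follows from the identity
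$$\big\|\sqrt{A_\sigma}-\sqrt{A'_\sigma}\big\|_2^2=\big(\sqrt{n_\sigma}-\sqrt{n'_\sigma}\big)^2+\sqrt{n_\sigma n'_\sigma}\;h^2(P_\sigma,P'_\sigma).\qquad∎$$

## Appendix C: Distortion

### C.1 Dimension Reduction for Fractional Clusterings

For a nonnegative weight vector $w$ on the points, let
$$\mathrm{cost}(w)=\min_c\sum_iw_i\|x_i-c\|^2=\frac1{2\|w\|_1}\sum_{i,i'}w_iw_{i'}\|x_i-x_{i'}\|^2,\tag{6}$$
with $\mathrm{cost}(0)=0$. Define $\mathrm{cost}_\Pi$ in the same way for the projected points. Both functions are continuous, monotone and homogeneous of degree one.

We use the following case of [17, Theorem 1.3]. *Fix a finite set and an integer $\kappa$. For a suitable $m=O(\epsilon^{-2}\log(\kappa/(\epsilon p)))$, with probability at least $1-p/2$, the map $\Pi$ preserves the $k$-means objective of every partition of the set into $\kappa$ parts within a factor $1+\epsilon$.*

Our fractional clustering has too many parts for this theorem. The next lemma replaces the number of parts by the left side of (1).

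**Lemma C.1.** *With probability at least $1-p/2$, we have $\mathrm{OPT}_k(\Pi X)\le(1+\epsilon)\mathrm{OPT}_k(X)$, and every finite family of weight vectors with $\sum_yw^y=\mathbf 1$ and $\sum_y\|w^y\|_\infty\le2k$ satisfies*
$$\sum_y\mathrm{cost}(w^y)\le(1+O(\epsilon))\sum_y\mathrm{cost}_\Pi(w^y)+O(\epsilon)\,\mathrm{OPT}_k(X).$$

*Proof.* Let $T=2k/\epsilon^3$ and $\kappa=T+k$. For each integer $r$, replace every $x_i$ by $r$ distinct points within distance $1/r$ of it, and apply the cited theorem. By the reverse Fatou lemma, with probability at least $1-p/2$ its conclusion holds for infinitely many $r$. Dividing by $r$ and passing to the limit gives:

$(*)$ For any $\kappa$ weight vectors whose sum is a constant vector, the totals of $\mathrm{cost}$ and $\mathrm{cost}_\Pi$ agree within a factor $1+\epsilon$.

Fix such a $\Pi$. The first claim is immediate.

For the second, let $q_y=\|w^y\|_\infty$ and $q=\sum_yq_y$. Draw $y_1,\dots,y_T$ independently with probabilities $q_y/q$, and put $v^t=q\,w^{y_t}/(Tq_{y_t})$. The entries of $v^t$ are at most $\epsilon^3$. Each sum $\sum_tv^t_i$ has mean $1$ and variance at most $\epsilon^3$.

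Call $i$ *overloaded* if this sum exceeds $1+2\epsilon$. Conditioned on any single $y_t$, Chebyshev's inequality bounds the probability of this by $\epsilon$. Let $\tilde v^t$ be $v^t$ with the overloaded coordinates set to zero. The pairwise formula in (6) and monotonicity give, respectively,
$$\mathbb E\sum_t\mathrm{cost}(\tilde v^t)\ge(1-2\epsilon)\sum_y\mathrm{cost}(w^y),\qquad\mathbb E\sum_t\mathrm{cost}_\Pi(\tilde v^t)\le\sum_y\mathrm{cost}_\Pi(w^y).$$

The leftover weight $1+2\epsilon-\sum_t\tilde v^t_i$ is nonnegative and has mean at most $3\epsilon$. Split the leftover weights into $k$ vectors according to the nearest $c_j$. Their expected total projected cost is at most $3\epsilon\,\mathrm{OPT}_k(\Pi X)$. Apply $(*)$ to all $T+k$ vectors and take expectations. ∎

*Proof of Lemma 4.3.* Assume the event of Lemma C.1, and write $\mathrm{OPT}=\mathrm{OPT}_k(X)$. Some two distinct integer vectors share a center, so $\mathrm{OPT}\ge1/2$.

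For each node $y$, give weight $P_\sigma(y)$ to the points of each cell $\sigma$. Add $k$ more weight vectors, one for each $c_j$. A pinned point has weight $1$ in the vector of its nearest center. The points of cell $\sigma$ have weight $P_\sigma(\bot)$ in the vector of the center nearest $\bar\sigma$. By (1), Lemma C.1 applies to this family. Its total $\mathrm{cost}$ is at least $F$, because $\mu_y$ is the centroid of the weights for $y$ and $\mu_\sigma$ is the best single center for $\sigma$.

To bound its total $\mathrm{cost}_\Pi$, use the centers $\bar y$ and $c_j$. Move every unpinned projected point to the center of its cell. By Minkowski's inequality and Lemma 4.1(2), this changes the square root of the cost of any fractional assignment by $O(\epsilon)\sqrt{\mathrm{OPT}}$. After the move, Lemma B.1 bounds our cost by
$$(1+O(\epsilon))\Big(\sum_\sigma n_\sigma r_\sigma^2+\sum_{i\text{ pinned}}r_i^2\Big)+O(\epsilon).$$
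By the same movement bound, the bracket is at most $(1+O(\epsilon))\mathrm{OPT}$. Lemma C.1 completes the proof. ∎

### C.2 Rounding

For a fixed dataset and a fixed $\Pi$, at most $GJZ$ entries of $u$ matter, so they are fully independent. Fix a bucket. The pair $(j,z)$ fires with probability between $\epsilon P_\tau(z)-1/R$ and $\epsilon P_\tau(z)$. Since $Z/R\le\epsilon^2$, a trial has no firing pair with probability at most $e^{-\epsilon(1-\epsilon)}$. Summing geometric series gives
$$\Pr[\text{the label has word }z]\le(1+3\epsilon)P_\tau(z),\qquad\Pr[\text{no label}]\le\delta,\qquad\mathbb E[\text{trial of the label}]=O(1/\epsilon),\tag{7}$$
where a missing label counts as trial $0$.

*Proof of Lemma 4.4.* For $i\in\sigma$, let $v_i=\|x_i-\mu_\sigma\|^2$ and $\xi_i=\|x_i-\hat x_i\|^2-v_i$. We have
$$F_\sigma=\sum_{i\in\sigma}v_i+n_\sigma\sum_yP_\sigma(y)\|\mu_\sigma-\mu_y\|^2.\tag{8}$$
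By (7) and (8), the expected distortion is at most $(1+3\epsilon+\delta)F\le(1+4\epsilon)F$.

We now bound the variance. If $n_\sigma<n_0$, then $\xi_i=0$. Otherwise, a letter $y$ can occur only if $P_\sigma(y)\ge1/R$, so (8) gives $\|\hat x_i-\mu_\sigma\|^2\le\theta_\sigma:=RF_\sigma/n_\sigma$. Thus $|\xi_i|\le a_i:=\theta_\sigma+2\sqrt{\theta_\sigma v_i}$, and
$$\sum_{i\in\sigma}a_i\le3RF_\sigma,\qquad\sum_{i\in\sigma}a_i^2\le10R^2F_\sigma^2/n_0 .$$

Conditioning on the assignment of blocks to groups does not change the distribution of any $\xi_i$, and it makes points in different groups independent. So points $i,i'$ in different blocks have covariance at most $a_ia_{i'}/G$. Pairs within a block contribute at most $s\sum_ia_i^2$ in total. The variance of the distortion is therefore at most
$$\left(\frac{9R^2}G+\frac{10sR^2}{n_0}\right)F^2\le\frac{19pF^2}{R^2}\le\frac p2\,\epsilon^2F^2 .$$
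Chebyshev's inequality finishes the proof. ∎

## Appendix D: Dynamic Updates

Fix $\Pi$ and the update sequence. All types and distributions $P_\tau$ are then fixed, independently of the two hash functions.

**Lemma D.1.** *With probability $1-N^{-\omega(1)}$, the following hold at every time.*

*(a) A type with $n_\tau\ge n_0$ has at most $2n_\tau/G$ blocks in each group.*

*(b) For each $j$, each word $z$ in use and each $x>0$, at most $2xG$ groups have $u(g,j,z)\le x$.*

*(c) No slot table overflows.*

*(d) The exceptional and $\ell^*$-critical buckets contain $O(\delta N)$ blocks. The trials of the labels of all blocks sum to $O(N/(\epsilon s))$.*

*Proof.* There are $N^{O(1)}$ events to control, and we show that each fails with probability $2^{-\Omega(\log^2N)}$. Note that $R\ge J/\delta\ge\log^2N$.

(a) For even $r\ge4$, a sum of $r$-wise independent $[0,1]$ variables with mean $\lambda$ exceeds $2\lambda$ with probability at most $8((r\lambda+r^2)/\lambda^2)^{r/2}$ [2]. Here $r=2\lceil\log^2N\rceil$ and $\lambda\ge G\ge R^4$.

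(b) No group qualifies when $x<1/R$, so it suffices to treat positive multiples of $1/R$ up to $1$. The mean is then $xG\ge R^3$, and the Chernoff bound applies.

(c) A word needs a slot for $(g,j)$ only if $u(g,j,z)\le\epsilon\max_\tau P_\tau(z)$. By (5), the expected number of such words is at most $\epsilon K$. It exceeds $K$ with probability at most $(e\epsilon)^K$, and $K\ge k^2\ge\log^2N$.

(d) Types with $n_\tau\le2n_0$ contain at most $2n_0Z$ blocks. This number is small, so they are negligible in both bounds. Fix any other type. A given bucket of this type is $\ell^*$-critical with probability at most
$$J\sum_z\Big(\epsilon P_\tau(z)\big(\gamma_{\ell^*}-\gamma_{\ell^*}^{-1}\big)+\frac1R\Big)\le5\delta,$$
where the sum is over the words in use. By (7), it is exceptional with probability at most $\delta+2\sum_rP_{\tau_r}(\bot)$, and its expected trial is $O(1/\epsilon)$.

The $G$ groups are independent. By Hoeffding's inequality, the fractions of critical and exceptional buckets exceed their means by at most $\delta$, and the average trial exceeds its mean by at most $1$. Multiply by the bucket sizes from (a), sum over types, and apply (4). ∎

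Assume (a)–(d) from now on. Consider two times $t,t'$, mark quantities at time $t'$ by primes, and let $\Delta=|t-t'|$. At most $O(D\Delta)$ symbols differ between the two times. Moreover, $h^2$ is subadditive over product distributions, and for every cell $\sigma$,
$$\sum_{\tau,r:\,\tau_r=\sigma}\min(n_\tau,n'_\tau)\le\min(n_\sigma,n'_\sigma).$$
Lemma 4.2 therefore yields
$$\sum_\tau|n_\tau-n'_\tau|=O(D\Delta),\qquad\sum_\tau\min(n_\tau,n'_\tau)\,h^2(P_\tau,P'_\tau)=O(D\Delta/\eta).\tag{9}$$

Call a bucket $(g,\tau)$ *$(t,t')$-disturbed* if $n_\tau\ge n_0$, $n'_\tau\ge1$, and some pair $(j,z)$ satisfies
$$\pi:=\max\big(P_\tau(z),P'_\tau(z)\big)>(1+\omega)\min\big(P_\tau(z),P'_\tau(z)\big)\quad\text{and}\quad u(g,j,z)\le2\epsilon\pi .$$

**Lemma D.2.** *At time $t$, the $(t,t')$-disturbed buckets contain $O(JD\Delta/(\omega^2\eta))$ blocks.*

*Proof.* By (9), types with $n'_\tau<n_\tau/2$ contain $O(D\Delta)$ blocks. Fix another type with $n_\tau\ge n_0$, and a word $z$ satisfying the first inequality. Then
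$$\pi\le16\omega^{-2}\Big(\sqrt{P_\tau(z)}-\sqrt{P'_\tau(z)}\Big)^2 .$$
By (b), at most $4\epsilon\pi GJ$ groups satisfy the second inequality for some $j$. By (a), each of them has at most $2n_\tau/G$ blocks of type $\tau$. Summing over $z$ gives $O(J\omega^{-2})\,n_\tau h^2(P_\tau,P'_\tau)$ blocks. Since $n_\tau\le2\min(n_\tau,n'_\tau)$, the claim follows from (9). ∎

*Proof of Lemma 4.5.* Only step 4 adds to a stack, and it never does so for a protected bucket. So once a job has finished, its stacks stay empty until its protection ends.

**Step 1** caches $O(D)$ blocks.

**Step 2.** Suppose a bucket still has a parked block when its label changes in update $t$. Job $(0,t-1)$ has finished, so the bucket was not $0$-critical at time $t-1$. Some pair $(j,z)$ changed its firing status, so $u(g,j,z)$ lies between the old and new values of $\epsilon P_\tau(z)$. It is not within a factor $1+\omega$ of the old value. The bucket is therefore $(t-1,t)$-disturbed. By Lemma D.2, step 2 loads at most $V$ blocks.

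**Step 3.** We show that job $(\ell,a)$ starts with at most $2^\ell V$ parked blocks. It then never loads more than $V$ blocks in one update. For $\ell=\ell^*$, this holds because $N\le2^{\ell^*+1}D/\delta$.

For $\ell<\ell^*$, let $a'$ be the largest multiple of $2^{\ell+1}$ with $a'+2^{\ell+1}\le a$. Then $a-a'<2^{\ell+2}$. At update $a$, job $(\ell+1,a')$ has finished and still protects its buckets. So it suffices to count the blocks of buckets $(g,\tau)\in S_\ell(a)\setminus S_{\ell+1}(a')$. Let $n_\tau$ and $n'_\tau$ refer to times $a$ and $a'$. Then $n'_\tau>\gamma_{\ell+1}n_0$, and there are two cases.

- If $n_\tau\le\gamma_\ell n_0$, then $n_\tau\le(n'_\tau-n_\tau)/\omega$. By (9), these types contain $O(2^\ell D/\omega)$ blocks.
- Otherwise, some $u(g,j,z)$ is within a factor $\gamma_\ell\le2$ of $\epsilon P_\tau(z)$, but not within a factor $(1+\omega)\gamma_\ell$ of $\epsilon P'_\tau(z)$. The bucket is then $(a,a')$-disturbed, and Lemma D.2 applies.

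The total is at most $2^\ell V$ when the constant in $V$ is large enough. Since $\ell^*+1=O(\log N)$ jobs are active at any time, steps 1–3 cache $O(V\log N)$ blocks. Step 4 parks no more than that.

**Cache size.** After step 4, either the cache is no larger than before the update, or all cached blocks are protected. At most $2(\ell^*+1)$ jobs protect buckets at any time. By (d), the buckets of job $(\ell,a)$ hold $O(\delta N)$ blocks at time $a$. They gain $O(2^{\ell+1}D)=O(\delta N)$ more during its protection. The exceptional buckets and the initial cache also hold $O(\delta N)$ blocks. By induction, the cache always holds $O(\delta N\log N)$ blocks.

**Labels.** By (5), the slot numbers take $\lceil N/s\rceil(sL+O(1))=NL+O(\epsilon N)$ bits. By (d) and the concavity of the logarithm, the trial numbers take $O((N/s)\log(1/\epsilon))=O(\epsilon N)$ bits. ∎

## Appendix E: Conventional Codebooks

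*Proof of Theorem 3.2.* Let $g=\lfloor k/3\rfloor$, $r=\lfloor(N-k)/(6g)\rfloor$ and $n=6gr$. A *gadget* is a translate of $\{1,\dots,6\}$. Place $g$ gadgets and $k-2g$ isolated locations on the line, at mutual distances at least $10N$.

The dataset $X$ assigns the IDs $1,\dots,n$ uniformly at random to the gadget locations, with $r$ IDs per location. It also has one point at each of $k-3g$ isolated locations. Inserting points at the other $g$ isolated locations gives $X'$.

**Accurate quantizers reveal two different partitions.** The optimal $j$-means costs $f_j$ of $\{1,\dots,6\}$ are $17.5,\ 4,\ 1.5,\ 1,\ 0.5$ for $j=1,\dots,5$, and $0$ for $j\ge6$. The unique optimum for $j=3$ is $\{1,2\},\{3,4\},\{5,6\}$. The unique optimum for $j=2$ is $\{1,2,3\},\{4,5,6\}$. In particular, $\mathrm{OPT}_k(X)\le1.5gr$ and $\mathrm{OPT}_k(X')\le4gr$.

An accurate quantizer has distortion at most $N$, so every proxy identifies the gadget or isolated location of its points. The gadgets thus have at most $3g$ proxies in total for $X$, and at most $2g$ for $X'$.

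For a gadget with $j$ proxies and distortion $r\phi$, define its *excess* as $\phi+j-4.5$ in $X$, and as $\phi+5j-14$ in $X'$. Since $\phi\ge f_j$, the excess is nonnegative. It is at least $1/2$ unless $j=3$ in $X$, or $j=2$ in $X'$. In each dataset the excesses sum to at most $4\epsilon_0g$. So all but $4\sqrt{\epsilon_0}\,g$ gadgets have excess at most $\sqrt{\epsilon_0}$.

By compactness and uniqueness of the two optima, as the excess tends to zero, the proxies tend to the optimal centers and the fraction of misassigned points tends to zero. Hence, for any $\alpha>0$ and sufficiently small $\epsilon_0$, the proxies for $X$ and $X'$ together determine the gadget of every point. For all but $\alpha n$ points, they also determine its *class* among $\{1,2\},\{3\},\{4\},\{5,6\}$.

**Counting.** The class frequencies $(\frac13,\frac16,\frac16,\frac13)$ have entropy $\log3+\frac13$. The vector of (gadget, class) pairs is therefore uniform on a set of size at least
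$$2^{\,n(\log(3g)+1/3)-O(k\log N)}=2^{\,N(L+1/3-o(1))},$$
where $o(1)$ refers to $k\to\infty$.

Suppose that with probability at least $1/3$, the guarantees hold for both $X$ and $X'$ and the insertions read at most $N/10$ bits. Fix a seed for which this is still true over the random dataset. The memory after building $X$, together with the bits read, determines both sets of proxies. A further $O(\alpha\log(1/\alpha))N$ bits correct the wrong classes. A third of all the vectors can then be encoded in
$$N\big(L+\epsilon_0+\tfrac1{10}+O(\alpha\log(1/\alpha))+o(1)\big)$$
bits, which is impossible for small $\alpha$ and $\epsilon_0$.

The guarantees hold for both datasets with probability at least $2/3$. So the insertions read more than $N/10$ bits with probability at least $1/3$. By averaging, this holds for some fixed $X$. ∎
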